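\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\setlist{itemsep=0pt}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\FG}{\mathfrak{G}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\XS}{\mathsf{X}}
\newcommand{\TS}{\mathsf{T}}
\newcommand{\RS}{\mathsf{S}}
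\newcommand{\WS}{\mathsf{W}}
\newcommand{\CS}{\mathsf{C}}
\newcommand{\HW}{\mathsf{H}_\omega}
\newcommand{\AW}{\mathsf{A}_\omega}
\newcommand{\LW}{\mathsf{L}_\omega}
\newcommand{\fw}{\mathsf{f}_\omega}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dm}{\,\mu(d\omega)}
\newcommand{\oo}{{\omega\in\Omega}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\menge}[2]{\{{#1}\mid{#2}\}}
\newcommand{\infconv}{\mathbin{\square}}
\newcommand{\rmi}{\overset{\diamond}{\mathsf{M}}}
\newcommand{\rcm}{\overset{\scriptscriptstyle\blacklozenge}{\mathsf{M}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cdom}{\overline{dom}}
\DeclareMathOperator{\cran}{\overline{ran}}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
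\DeclareMathOperator{\Argmin}{Argmin}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof of the Main Properties of\\
Integral Resolvent Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
B\`ui and Combettes obtained the main properties of integral
resolvent mixtures from three sources: a theory of direct integrals
of set-valued operators, a calculus of resolvent compositions, and a
composite Br\'ezis--Haraux theorem. We prove their theorem in full
without these results. The main step attaches to every point outside
the domain of the mixture a sequence of fixed points on growing
spheres. Applied to this sequence, Fatou's lemma gives the closure
of the domain, and the uniform boundedness principle gives its
interior. The companion theorem on integral proximal mixtures is
then derived.

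\medskip\noindent
\textbf{Keywords.}
Br\'ezis--Haraux theorem, firmly nonexpansive operator, integral
proximal mixture, integral resolvent mixture, monotone operator.
\end{abstract}

\section{Introduction}

The integral resolvent mixture of maximally monotone operators
$(\AW)_\oo$ and linear operators $(\LW)_\oo$ is the operator with
resolvent $\TS=\int_\Omega(\LW^*\circ J_{\AW}\circ\LW)\dm$. B\`ui
and Combettes \cite{Mix} introduced it as an extension of the
resolvent average \cite{Bart16} and of the finite mixtures of
\cite{Comb23}. Their main result, \cite[Theorem~3.5]{Mix}, lists
fifteen properties of this operator and of its dual, the comixture.
Its proof assembles the operators $\AW$ into a set-valued operator
$A$ on a Hilbert direct integral, transfers their properties to $A$
by means of \cite{Dir}, and then applies the calculus of
\cite{Comb23}. The deepest assertions describe the range of $\TS$.
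They rest on Pennanen's composite version \cite[Theorem~5]{Penn01}
of the Br\'ezis--Haraux theorem \cite{Brez76}, and on a density
theorem \cite[Theorem~3.8(iii)]{Dir}, by which the square-integrable
selections of the sets $\dom\AW$ lie in $\cdom A$. Finite averages
had been treated with the Br\'ezis--Haraux theorem in \cite{Baus13}.

Two links of this chain have since been revisited. Cornejo
\cite{Corn24} gave other proofs of the monotonicity properties of
resolvent compositions, and B\`ui \cite{Bui25} reduced Pennanen's
theorem to \cite[Lemme~1]{Brez76}. We know of no other proof of the
whole theorem. The purpose of this note is to give one that works
only with the single-valued maps $J_{\AW}$. It has the following
features.
\begin{itemize}
\item
The four assertions on domains and ranges come from one fixed point
argument (Proposition~\ref{p:2}). The closure is obtained from an
estimate made separately for each $\omega$, followed by Fatou's
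lemma. Nothing has to be approximated in the direct integral, so the
density theorem is not needed. No range theorem is invoked either.
\item
Nonexpansiveness and cocoercivity of the comixture follow from one
identity between increments. The operator $A$ is never formed, and
no measurability has to be established for $\AW$ or for
$J_{\gamma\AW}$ with $\gamma\neq 1$.
\item
Apart from basic integration theory, the proof uses only Minty's
theorem, the fixed point theorems of Banach and Browder, and the
uniform boundedness principle.
\end{itemize}

Several ingredients are borrowed. The factorization of $\TS$ in
Proposition~\ref{p:1} is that of \cite{Mix}, and the resolvent
algebra and the cocoercivity estimate are essentially those of
\cite{Comb23}. Inequality \eqref{e:key} is a form of the known $3^*$
monotonicity of firmly nonexpansive operators
\cite[Example~25.20]{Livre1}, and combining such a bound with
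uniform boundedness is the idea of Br\'ezis and Haraux
\cite{Brez76}. Truncation to large balls is classical in variational
inequalities \cite{Hart66}. Normalizing a divergent sequence before
using Fatou's lemma is in the spirit of the recession arguments of
Br\'ezis and Nirenberg \cite{Brez78}.

Section~\ref{sec:2} collects the textbook facts that we use.
Section~\ref{sec:3} contains the proof of the main theorem.
Section~\ref{sec:4}, on which that proof does not depend, derives
the companion result \cite[Theorem~4.3]{Mix} on functions.

\section{Notation and background}
\label{sec:2}

The notation is that of \cite{Livre1,Mix}, except that we omit the
subscripts that indicate the underlying space. Let $\KK$ be a real
Hilbert space. The resolvent of $A\colon\KK\to 2^{\KK}$ is
$J_A=(\Id+A)^{-1}$, and
$A\infconv\Id=(A^{-1}+\Id)^{-1}=J_{A^{-1}}$. Given $\tau>0$, a map
$F\colon\KK\to\KK$ is $\tau$-cocoercive if
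$\scal{x-y}{Fx-Fy}\geq\tau\norm{Fx-Fy}^2$ for all $x$ and $y$, and
it is firmly nonexpansive if this holds with $\tau=1$. In the latter
case, $F$ and $\Id-F$ are nonexpansive and
\begin{equation}
\label{e:key}
(\forall v\in\KK)(\forall z\in\KK)\quad
\scal{Fv-Fz}{z}\leq\norm{v}^2/4.
\end{equation}
Indeed, with $d=Fv-Fz$, we have
$\scal{d}{z}=\scal{d}{v}-\scal{d}{v-z}
\leq\norm{d}\,\norm{v}-\norm{d}^2\leq\norm{v}^2/4$.

\begin{lemma}
\label{l:1}
The following hold:
\begin{enumerate}
\item
\label{l:1i}
\textup{(Minty; see \cite[Chapter~23]{Livre1})}
An operator $A\colon\KK\to 2^{\KK}$ is maximally monotone if and
only if $J_A$ is a firmly nonexpansive map defined on all of $\KK$.
In this case, $A^{-1}$ is maximally monotone, $J_{A^{-1}}=\Id-J_A$,
and $\gra A=\menge{(J_Az,z-J_Az)}{z\in\KK}$. In particular,
$\dom A=\ran J_A$.
\item
\label{l:1ii}
\textup{(Browder; see \cite[Theorem~4.29]{Livre1})}
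A nonexpansive map from a closed ball of $\KK$ to itself has a fixed
point.
\end{enumerate}
\end{lemma}

The next lemma serves only in Section~\ref{sec:4}. We write
$\qq=\norm{\cdot}^2/2$ and denote by $\Gamma_0(\KK)$ the class of
proper lower semicontinuous convex functions on $\KK$. The conjugate
of a function $f$ is $f^*$ and its Moreau envelope is
$f\infconv\qq\colon x\mapsto\inf_y(f(y)+\qq(x-y))$. For
$f\in\Gamma_0(\KK)$, $\prox_f=J_{\partial f}$ maps $x$ to the point
where this infimum is attained. We agree that
$\min\varnothing=+\infty$.

\begin{lemma}[{\cite[Chapters~12--20]{Livre1}}]
\label{l:2}
The following hold:
\begin{enumerate}
\item
\label{l:2i}
If $f$ is proper and has a continuous affine minorant, then
$f^*\in\Gamma_0(\KK)$ and $f^{**}\leq f$.
\item
\label{l:2ii}
Let $f\in\Gamma_0(\KK)$. Then $f^*\in\Gamma_0(\KK)$, $f^{**}=f$,
$\partial f$ is maximally monotone, $\cdom\partial f=\cdom f$, and
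$\Argmin(f\infconv\qq)=\Argmin f$. The function
$f^*\infconv\qq=(f+\qq)^*$ is real-valued, convex, and
differentiable with gradient $\prox_f$. Moreover,
$f\infconv\qq+f^*\infconv\qq=\qq$ and $\prox_f+\prox_{f^*}=\Id$.
\item
\label{l:2iii}
\textup{(Moreau)}
Let $\varphi\colon\KK\to\RR$ be convex and Fr\'echet differentiable
with a nonexpansive gradient, and set $g=\varphi^*-\qq$. Then
$g\in\Gamma_0(\KK)$, $g^*\infconv\qq=\varphi$, and
$\prox_g=\nabla\varphi$.
\item
\label{l:2iv}
Let $\Phi\colon\KK\to\RR$ be continuous and convex, and let $L$ be a
bounded linear operator from a real Hilbert space to $\KK$. Then
$(\Phi\circ L)^*\colon x\mapsto\min\menge{\Phi^*(u)}{L^*u=x}$.
\end{enumerate}
\end{lemma}

Vector-valued integrals are Bochner integrals, and families of maps
are integrated pointwise. All our assumptions are those of
\cite{Mix}, beginning with the following one.

\begin{assumption}
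\label{a:1}
$(\Omega,\mathcal{F},\mu)$ is a complete $\sigma$-finite measure
space, $(\HW)_\oo$ are real Hilbert spaces, and $\FG$ is a vector
subspace of $\prod_\oo\HW$ with these properties:
\begin{enumerate}[label={[\Alph*]}]
\item
\label{a:1a}
If $u\in\FG$, then $\omega\mapsto\norm{u(\omega)}$ is measurable.
\item
\label{a:1b}
If $u\in\prod_\oo\HW$ and $\omega\mapsto\scal{u(\omega)}{v(\omega)}$
is measurable for all $v\in\FG$, then $u\in\FG$.
\item
\label{a:1c}
Some sequence $(e_n)_{n\in\NN}$ in $\FG$ is such that, for every
$\omega$, the span of $\{e_n(\omega)\}_{n\in\NN}$ is dense in $\HW$.
\end{enumerate}
We set
$\FH=\menge{u\in\FG}{\int_\Omega\norm{u(\omega)}^2\dm<+\infty}$.
Identifying the elements of $\FH$ that agree $\mu$-a.e.\ gives a
Hilbert space $\HH$ with scalar product
$\scal{u}{v}=\int_\Omega\scal{u(\omega)}{v(\omega)}\dm$
\cite[Section~II.1]{Dixm69}. The integrand is measurable by
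\ref{a:1a} and polarization.
\end{assumption}

\section{Integral resolvent mixtures}
\label{sec:3}

\begin{assumption}
\label{a:2}
In addition to Assumption~\ref{a:1}:
\begin{enumerate}[label={[\Alph*]}]
\item
Each $\AW\colon\HW\to 2^{\HW}$ is maximally monotone.
\item
If $u\in\FH$, then $Ju\colon\omega\mapsto J_{\AW}u(\omega)$ belongs
to $\FG$.
\item
There are $p$ and $p^*$ in $\FH$ such that
$p^*(\omega)\in\AW p(\omega)$ $\mu$-a.e.
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{a:3}
In addition to Assumption~\ref{a:1}:
\begin{enumerate}[label={[\Alph*]}]
\item
$\XS$ is a separable real Hilbert space and each
$\LW\colon\XS\to\HW$ is a bounded linear operator.
\item
If $x\in\XS$, then $Lx\colon\omega\mapsto\LW x$ belongs to $\FG$.
\item
The number $\lambda=\int_\Omega\norm{\LW}^2\dm$ satisfies
$0<\lambda\leq 1$.
\end{enumerate}
\end{assumption}

Here $\omega\mapsto\norm{\LW}$ is measurable, as the supremum of
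$\norm{\LW x}$ over a countable dense subset of the unit ball of
$\XS$. Since $J_{\AW^{-1}}=\Id-J_{\AW}$, the family $(\AW^{-1})_\oo$
also satisfies Assumption~\ref{a:2}, with $\Id-J$ in place of $J$.

\begin{definition}[{\cite[Definition~3.3]{Mix}}]
\label{d:1}
Under Assumptions~\ref{a:2} and \ref{a:3}, the \emph{integral
resolvent mixture} and \emph{comixture} are, respectively,
\begin{align}
\rmi(\LW,\AW)_\oo
&=\Bigl(\int_\Omega(\LW^*\circ J_{\AW}\circ\LW)\dm\Bigr)^{-1}-\Id,\\
\rcm(\LW,\AW)_\oo&=\bigl(\rmi(\LW,\AW^{-1})_\oo\bigr)^{-1}.
\end{align}
\end{definition}

We first check that the integrals exist.

\begin{proposition}
\label{p:1}
Under Assumptions~\ref{a:2} and \ref{a:3}, the following hold:
\begin{enumerate}
\item
\label{p:1i}
$L\colon\XS\to\HH$ is linear with adjoint
$L^*\colon u\mapsto\int_\Omega\LW^*u(\omega)\dm$, and both have norm
at most $\sqrt{\lambda}$.
\item
\label{p:1ii}
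$J$ maps $\HH$ to $\HH$ and is firmly nonexpansive.
\item
\label{p:1iii}
The following maps are defined on $\XS$ and firmly nonexpansive:
\begin{equation}
\label{e:TS}
\begin{aligned}
\TS&=\int_\Omega(\LW^*\circ J_{\AW}\circ\LW)\dm=L^*\circ J\circ L,\\
\RS&=\int_\Omega(\LW^*\circ J_{\AW^{-1}}\circ\LW)\dm
=L^*\circ(\Id-J)\circ L.
\end{aligned}
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}:
Clearly $\norm{Lx}^2\leq\lambda\norm{x}^2$. Let $u\in\FH$. For every
$x\in\XS$, the function
$\omega\mapsto\scal{x}{\LW^*u(\omega)}=\scal{\LW x}{u(\omega)}$ is
measurable, with integral $\scal{Lx}{u}$. As $\XS$ is separable,
$\omega\mapsto\LW^*u(\omega)$ is measurable, and
$\int_\Omega\norm{\LW^*u(\omega)}\dm\leq\sqrt{\lambda}\norm{u}$ by
the Cauchy--Schwarz inequality.

\ref{p:1ii}:
We have $J(p+p^*)=p$ $\mu$-a.e. Hence, for $u\in\FH$,
$\norm{J_{\AW}u(\omega)-p(\omega)}\leq\norm{(u-p-p^*)(\omega)}$
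$\mu$-a.e., so that $Ju\in\FH$. Now integrate the inequality that
expresses the firm nonexpansiveness of $J_{\AW}$.

\ref{p:1iii}:
By \ref{p:1i} and \ref{p:1ii}, $\TS=L^*\circ J\circ L$ on $\XS$.
With $d=J(Lx)-J(Ly)$, we get
$\norm{\TS x-\TS y}^2\leq\norm{d}^2\leq\scal{Lx-Ly}{d}
=\scal{x-y}{\TS x-\TS y}$. For $\RS$, use the family
$(\AW^{-1})_\oo$.
\end{proof}

The next result is the main step.

\begin{proposition}
\label{p:2}
Under Assumptions~\ref{a:2} and \ref{a:3}, the following hold:
\begin{enumerate}
\item
\label{p:2i}
If $u\in\FH$ and $u(\omega)\in\cdom\AW$ $\mu$-a.e., then
$L^*u\in\cran\TS$.
\item
\label{p:2ii}
$\inte L^*(\ran J)\subset\ran\TS$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $y\in\XS\smallsetminus\ran\TS$. For every integer $n\geq 1$, let
$B_n$ be the closed ball of $\XS$ with center $0$ and radius $n$. By
Lemma~\ref{l:1}\ref{l:1ii}, the nonexpansive map
$x\mapsto\proj_{B_n}(x-\TS x+y)$ has a fixed point $x_n\in B_n$.
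Since $y-\TS x_n\neq 0$, the point $x_n+(y-\TS x_n)$ differs from
its projection $x_n$, and so it lies outside $B_n$. Thus $x_n$ is on
the boundary sphere and $y-\TS x_n$ is a positive multiple of $x_n$:
\begin{equation}
\label{e:xn}
\norm{x_n}=n\quad\text{and}\quad
\scal{y-\TS x_n}{x_n}=n\norm{y-\TS x_n}.
\end{equation}

\ref{p:2i}:
We may assume that $y=L^*u\notin\ran\TS$. Then \eqref{e:xn} gives
\begin{equation}
\norm{y-\TS x_n}=\int_\Omega\theta_n\,d\mu,\quad\text{where}\quad
\theta_n(\omega)=\frac1n\scal{u(\omega)-J_{\AW}(\LW x_n)}{\LW x_n}.
\end{equation}
Fix $\oo$ and $v\in\HW$. Adding and subtracting $J_{\AW}v$, and
using \eqref{e:key} in $\HW$, we obtain
\begin{equation}
\label{e:theta}
\theta_n(\omega)\leq
\norm{\LW}\,\norm{u(\omega)-J_{\AW}v}+\frac{\norm{v}^2}{4n}.
\end{equation}
The choice $v=0$ bounds every $\theta_n$ from above by the same
function, which is integrable because $u-J0\in\FH$ and
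$\lambda<+\infty$. On the other hand, letting $n\to+\infty$ in
\eqref{e:theta} and then taking the infimum over $v$ shows that
$\limsup\theta_n(\omega)\leq 0$ whenever
$u(\omega)\in\cran J_{\AW}=\cdom\AW$. Fatou's lemma yields
$\limsup\norm{y-\TS x_n}\leq 0$.

\ref{p:2ii}:
Suppose that some $y\in\inte L^*(\ran J)$ is not in $\ran\TS$. By
\eqref{e:xn} and by \eqref{e:key} in $\HH$, every $v\in\HH$
satisfies
\begin{equation}
\scal{L^*(Jv)-y}{x_n}\leq\scal{L^*(Jv)-\TS x_n}{x_n}
=\scal{Jv-J(Lx_n)}{Lx_n}\leq\norm{v}^2/4.
\end{equation}
The vectors $L^*(Jv)-y$ fill a neighborhood of $0$. Hence
$\sup_n|\scal{h}{x_n}|<+\infty$ for every $h\in\XS$, and $(x_n)$ is
bounded by the uniform boundedness principle. This contradicts
$\norm{x_n}=n$.
\end{proof}

Here is the main theorem, with its items in their original order.
Recall that $L^*u=\int_\Omega\LW^*u(\omega)\dm$.

\begin{theorem}[{\cite[Theorem~3.5]{Mix}}]
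\label{t:1}
Under Assumptions~\ref{a:2} and \ref{a:3}, the operators
$\WS=\rmi(\LW,\AW)_\oo$ and $\CS=\rcm(\LW,\AW)_\oo$ have the
following properties:
\begin{enumerate}
\item
\label{t:1i}
$\WS^{-1}=\rcm(\LW,\AW^{-1})_\oo$ and
$\CS^{-1}=\rmi(\LW,\AW^{-1})_\oo$.
\item
\label{t:1ii}
Both $\WS$ and $\CS$ are maximally monotone.
\item
\label{t:1iii}
$\CS=(\Id+\int_\Omega(\LW^*\circ J_{\AW}\circ\LW-\LW^*\circ\LW)
\dm)^{-1}-\Id$.
\item
\label{t:1iv}
If $\mu(\Omega)=1$ and each $\LW$ is an isometry, then $\WS=\CS$.
\item
\label{t:1v}
$J_{\WS}=\int_\Omega(\LW^*\circ J_{\AW}\circ\LW)\dm$.
\item
\label{t:1vi}
$J_{\CS}=\Id+\int_\Omega(\LW^*\circ J_{\AW}\circ\LW-\LW^*\circ\LW)
\dm$.
\item
\label{t:1vii}
$\WS\infconv\Id=\Id-\int_\Omega
(\LW^*\circ(\AW^{-1}\infconv\Id)\circ\LW)\dm$.
\item
\label{t:1viii}
$\CS\infconv\Id=\int_\Omega(\LW^*\circ(\AW\infconv\Id)\circ\LW)\dm$.
\item
\label{t:1ix}
$\zer\CS=\zer\int_\Omega(\LW^*\circ(\AW\infconv\Id)\circ\LW)\dm$.
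\item
\label{t:1x}
$\cdom\WS=\overline{L^*(U)}$, where
$U=\menge{u\in\HH}{u(\omega)\in\dom\AW\ \mu\text{-a.e.}}$.
\item
\label{t:1xi}
$\cran\CS=\overline{L^*(V)}$, where
$V=\menge{u\in\HH}{u(\omega)\in\ran\AW\ \mu\text{-a.e.}}$.
\item
\label{t:1xii}
$\inte\dom\WS=\inte
\menge{\int_\Omega\LW^*(J_{\AW}u(\omega))\dm}{u\in\HH}$.
\item
\label{t:1xiii}
$\inte\ran\CS=\inte
\menge{\int_\Omega\LW^*(J_{\AW^{-1}}u(\omega))\dm}{u\in\HH}$.
\item
\label{t:1xiv}
If each $\AW$ is a nonexpansive map on $\HW$, then $\CS$ is a
nonexpansive map on $\XS$.
\item
\label{t:1xv}
If $\tau>0$ and each $\AW$ is a $\tau$-cocoercive map on $\HW$, then
$\CS$ is a $\delta$-cocoercive map on $\XS$, where
$\delta=(\tau+1)/\lambda-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:1i}--\ref{t:1ix}:
Definition~\ref{d:1} gives \ref{t:1i}, as well as $J_{\WS}=\TS$ and
$J_{\CS^{-1}}=\RS$. Proposition~\ref{p:1}\ref{p:1iii} and
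Lemma~\ref{l:1}\ref{l:1i} then give \ref{t:1ii} and
\begin{equation}
\label{e:res}
J_{\WS}=\TS,\qquad J_{\CS}=\Id-\RS,\qquad
\WS\infconv\Id=\Id-\TS,\qquad\CS\infconv\Id=\RS.
\end{equation}
In view of \eqref{e:TS}, these four identities are
\ref{t:1v}--\ref{t:1viii}, and \ref{t:1iii} restates \ref{t:1vi}. In
\ref{t:1iv}, $\TS+\RS=L^*\circ L=\Id$, whence $J_{\WS}=J_{\CS}$.
Finally, \ref{t:1ix} follows from
\begin{equation}
\label{e:gra}
\gra\CS=\menge{(z-\RS z,\RS z)}{z\in\XS}.
\end{equation}

\ref{t:1x}--\ref{t:1xiii}:
We have $\dom\WS=\ran\TS\subset L^*(\ran J)\subset L^*(U)$. Hence
\ref{t:1x} follows from Proposition~\ref{p:2}\ref{p:2i}, and
\ref{t:1xii} from Proposition~\ref{p:2}\ref{p:2ii}. Since
$\ran\CS=\dom\CS^{-1}$, applying these two items to
$(\AW^{-1})_\oo$ gives \ref{t:1xi} and \ref{t:1xiii}.

\ref{t:1xiv}--\ref{t:1xv}:
Take $z_1$ and $z_2$ in $\XS$ and set
\begin{equation}
z=z_1-z_2,\quad s=\RS z_1-\RS z_2,\quad
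a=J(Lz_1)-J(Lz_2),\quad b=Lz-a.
\end{equation}
By \eqref{e:gra}, $(z-s,s)$ is the difference of two arbitrary
points of $\gra\CS$. By Lemma~\ref{l:1}\ref{l:1i},
$(a(\omega),b(\omega))$ is the difference of two points of
$\gra\AW$. Since $s=L^*b$ and $Lz=a+b$,
\begin{equation}
\label{e:inc}
\scal{z}{s}=\scal{a+b}{b},\qquad
\norm{s}^2\leq\lambda\norm{b}^2,\qquad\norm{a+b}\leq\norm{z}.
\end{equation}
In \ref{t:1xiv}, we have $\norm{b}\leq\norm{a}$, and therefore
\begin{equation}
\label{e:ne}
\norm{z-s}^2-\norm{s}^2=\norm{z}^2-2\scal{z}{s}
\geq\norm{a+b}^2-2\scal{a+b}{b}=\norm{a}^2-\norm{b}^2\geq 0.
\end{equation}
In \ref{t:1xv}, we have $\scal{a}{b}\geq\tau\norm{b}^2$, and
therefore
\begin{equation}
\label{e:co}
\scal{z-s}{s}\geq(\tau+1)\norm{b}^2-\norm{s}^2\geq\delta\norm{s}^2,
\quad\text{with}\quad\delta\geq\tau>0.
\end{equation}
These are the required inequalities, and they make $\CS$ at most
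single-valued. It remains to see that $\dom\CS=\XS$. In the first
case, firm nonexpansiveness and \eqref{e:ne} give
$\norm{s}^2\leq\scal{z}{s}\leq\norm{z}^2/2$. In the second,
\eqref{e:co} gives $(1+\delta)\norm{s}\leq\norm{z}$. In both cases
$\RS$ is a strict contraction, so $\dom\CS=\ran(\Id-\RS)=\XS$ by
Banach's fixed point theorem.
\end{proof}

\begin{remark}
The density theorem is avoided because the vector $v$ in
\eqref{e:theta} is chosen after $\omega$ has been fixed. It need not
be a measurable, let alone square-integrable, function of $\omega$.
In fact, this section has used neither \ref{a:1b} nor \ref{a:1c} in
Assumption~\ref{a:1}, nor the completeness of $\HH$, nor the
completeness and $\sigma$-finiteness of $\mu$.
\end{remark}

The lemma of Br\'ezis and Haraux \cite[Lemme~1]{Brez76} (see
\cite[Lemma~4]{Bui25}) gives a condition on a set $D$ which implies
both $D\subset\cran\TS$ and $\inte D\subset\ran\TS$. In the next
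example the second inclusion fails for $D=L^*(U)$. Thus
Proposition~\ref{p:2}\ref{p:2i} treats directly a set to which that
lemma does not apply.

\begin{example}
Let $\mu$ be the Lebesgue measure on $\Omega=\left]0,1\right]$, let
$\HW=\XS=\ell^2$, and let $\FG$ consist of the measurable maps. Let
$\LW=\Id$ and let $\AW$ be the operator
$B\colon(\xi_k)\mapsto(k\xi_k)$ on its natural domain. Then
$\ran\TS=\dom B\neq\XS$. However, $L^*(U)=\XS$. Indeed, every
$y\in\XS$ is a sum $\sum_{k\geq 1}y_k$ of finitely supported
sequences with $\sup_k2^k\norm{y_k}<+\infty$. The map $u$ equal to
$2^ky_k$ on $\left]2^{-k},2^{1-k}\right]$ then lies in $U$, and
$L^*u=y$.
\end{example}

\section{Integral proximal mixtures}
\label{sec:4}

We now turn to functions, again under the hypotheses of \cite{Mix}.

\begin{assumption}
\label{a:4}
In addition to Assumption~\ref{a:1}:
\begin{enumerate}[label={[\Alph*]}]
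\item
Each $\fw\colon\HW\to\left]-\infty,+\infty\right]$ has a continuous
affine minorant.
\item
There are $r$ and $r^*$ in $\FH$ such that
$\omega\mapsto\fw(r(\omega))$ and $\omega\mapsto\fw^*(r^*(\omega))$
are real-valued and integrable.
\item
If $u\in\FH$, then $\omega\mapsto\prox_{\fw^*}u(\omega)$ belongs to
$\FG$.
\end{enumerate}
\end{assumption}

\begin{definition}[{\cite[Definition~4.2]{Mix}}]
Under Assumptions~\ref{a:3} and \ref{a:4}, the \emph{integral
proximal mixture} and \emph{comixture} are, respectively,
\begin{align}
\rmi(\LW,\fw)_\oo
&=\Bigl(\int_\Omega(\fw^*\infconv\qq)\circ\LW\dm\Bigr)^*-\qq,\\
\rcm(\LW,\fw)_\oo&=\bigl(\rmi(\LW,\fw^*)_\oo\bigr)^*.
\end{align}
\end{definition}

By Lemma~\ref{l:2}, $\fw^*$ and $\fw^{**}$ lie in $\Gamma_0(\HW)$.
Throughout this section we set $\AW=\partial\fw^{**}$ and
$\phi_\omega=\fw^*\infconv\qq$, so that
\begin{equation}
\label{e:phi}
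\nabla\phi_\omega=J_{\AW}=\Id-\prox_{\fw^*},\qquad
\phi_\omega^*=\fw^{**}+\qq,\qquad
(\qq-\phi_\omega)^*=\fw^*+\qq.
\end{equation}
The following proposition takes the place of
\cite[Theorem~4.7]{Dir}. Item~\ref{p:3iii} is a version of
Rockafellar's conjugation formula \cite{Rock68}, and its proof is
short here because $\phi_\omega$ is continuous.

\begin{proposition}
\label{p:3}
Under Assumption~\ref{a:4}, the following hold:
\begin{enumerate}
\item
\label{p:3i}
$(\AW)_\oo$ satisfies Assumption~\ref{a:2}.
\item
\label{p:3ii}
$\Phi\colon\HH\to\RR\colon z\mapsto
\int_\Omega\phi_\omega(z(\omega))\dm$ is well defined, convex, and
Fr\'echet differentiable, with $\nabla\Phi=J$.
\item
\label{p:3iii}
For every $u\in\FH$, $\omega\mapsto\fw^{**}(u(\omega))$ is
measurable, it has an integrable minorant, and
$\Phi^*(u)=\int_\Omega\fw^{**}(u(\omega))\dm+\qq(u)$.
\item
\label{p:3iv}
$(\fw^*)_\oo$ satisfies Assumption~\ref{a:4}.
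\end{enumerate}
\end{proposition}
\begin{proof}
In the displayed formulas of this proof, elements of $\FH$ are
evaluated at $\omega$.

\ref{p:3i}:
Let $z\in\FH$. Then $Jz\in\FG$ by \eqref{e:phi}. We have
$\phi_\omega=\fw^*\circ(\Id-J_{\AW})+\qq\circ J_{\AW}$ and
$\fw^*\geq\scal{r(\omega)}{\cdot}-\fw(r(\omega))$. Hence
\begin{equation}
\label{e:sand}
\qq(J_{\AW}z-r)+\scal{r}{z}-\qq(r)-\fw(r)
\leq\phi_\omega(z)\leq\fw^*(r^*)+\qq(z-r^*).
\end{equation}
Thus $Jz\in\FH$, and we can take $p=J0$ and $p^*=-J0$.

\ref{p:3ii}:
By Assumption~\ref{a:1}\ref{a:1b}, $\FG$ is stable under
multiplication by measurable real functions. Let $(\Omega_k)$ be
sets of finite measure increasing to $\Omega$. Enumerate as
$(z_n)_{n\in\NN}$ the maps
$1_{\menge{\omega\in\Omega_k}{\norm{w(\omega)}\leq k}}w$, where
$k\in\NN$ and $w$ is a finite rational combination of the maps
$e_j$. They lie in $\FH$, and $\{z_n(\omega)\}_{n\in\NN}$ is dense
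in $\HW$ for every $\omega$. For $z\in\FH$, the difference
\begin{equation}
\phi_\omega(z)-\phi_\omega(0)=\int_0^1\scal{J_{\AW}(tz)}{z}\,dt
\end{equation}
is measurable in $\omega$, as a limit of Riemann sums. So is
$\phi_\omega(0)$, because the last identity in \eqref{e:phi} gives
\begin{equation}
\fw^*(r^*)-\phi_\omega(0)=\sup_{n\in\NN}
\bigl(\phi_\omega(z_n)-\phi_\omega(0)-\qq(z_n-r^*)\bigr).
\end{equation}
With \eqref{e:sand}, this shows that $\Phi$ is well defined, and it
is clearly convex. To get $\nabla\Phi=J$, take $z$ and $w$ in $\FH$
and integrate
\begin{equation}
0\leq\phi_\omega(z+w)-\phi_\omega(z)-\scal{J_{\AW}z}{w}
\leq\scal{J_{\AW}(z+w)-J_{\AW}z}{w}\leq\norm{w}^2.
\end{equation}

\ref{p:3iii}:
By \eqref{e:phi} and the continuity of $\phi_\omega$,
\begin{equation}
\rho_n(\omega)=\max_{k\leq n}
\bigl(\scal{u}{z_k}-\phi_\omega(z_k)\bigr)
\;\uparrow\;\rho(\omega)=\fw^{**}(u)+\qq(u).
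\end{equation}
Each $\rho_n$ is integrable, which proves the first two claims.
Choosing at each $\omega$ the first maximizing index produces
$w_n\in\FH$ such that
$\int_\Omega\rho_n\,d\mu=\scal{u}{w_n}-\Phi(w_n)\leq\Phi^*(u)$. By
monotone convergence, $\int_\Omega\rho\,d\mu\leq\Phi^*(u)$.
Integrating the Fenchel--Young inequality for $\phi_\omega$ gives
the reverse inequality.

\ref{p:3iv}:
Exchange $r$ and $r^*$. The function
$\omega\mapsto\fw^{**}(r(\omega))$ is real-valued and integrable by
\ref{p:3iii} and $-\infty<\fw^{**}\leq\fw$. The other two conditions
were seen in the proof of \ref{p:3i}.
\end{proof}

\begin{theorem}[{\cite[Theorem~4.3]{Mix}}]
\label{t:2}
Under Assumptions~\ref{a:3} and \ref{a:4}, the functions
$g=\rmi(\LW,\fw)_\oo$ and $h=\rcm(\LW,\fw)_\oo$ have the following
properties:
\begin{enumerate}
\item
\label{t:2i}
$g\in\Gamma_0(\XS)$.
\item
\label{t:2ii}
$h\in\Gamma_0(\XS)$.
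\item
\label{t:2iii}
$g\colon x\mapsto\min\menge{\int_\Omega\fw^{**}(u(\omega))\dm
+\qq(u)-\qq(x)}{u\in\HH,\ L^*u=x}$.
\item
\label{t:2iv}
$\cdom g=\overline{L^*(D)}$, where
$D=\menge{u\in\HH}{u(\omega)\in\dom\fw^{**}\ \mu\text{-a.e.}}$.
\item
\label{t:2v}
$g^*=\rcm(\LW,\fw^*)_\oo
=(\qq-\int_\Omega(\fw^*\infconv\qq)\circ\LW\dm)^*-\qq$.
\item
\label{t:2vi}
$h^*=\rmi(\LW,\fw^*)_\oo$.
\item
\label{t:2vii}
$g\infconv\qq+\rcm(\LW,\fw^*)_\oo\infconv\qq=\qq$.
\item
\label{t:2viii}
$\partial g=\rmi(\LW,\partial\fw^{**})_\oo$.
\item
\label{t:2ix}
$\prox_g=\int_\Omega(\LW^*\circ\prox_{\fw^{**}}\circ\LW)\dm$.
\item
\label{t:2x}
$\prox_h=\Id-\int_\Omega(\LW^*\circ\prox_{\fw^*}\circ\LW)\dm$.
\item
\label{t:2xi}
$h\infconv\qq=\int_\Omega(\fw^{**}\infconv\qq)\circ\LW\dm$.
\item
\label{t:2xii}
$\Argmin h=\Argmin\int_\Omega(\fw^{**}\infconv\qq)\circ\LW\dm$.
\item
\label{t:2xiii}
If $\mu(\Omega)=1$ and each $\LW$ is an isometry, then $g=h$.
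\end{enumerate}
\end{theorem}
\begin{proof}
Set $\varphi=\Phi\circ L$, so that $g=\varphi^*-\qq$. By
Propositions~\ref{p:3} and \ref{p:1}, $\varphi$ is convex with
nonexpansive gradient $\TS$. Lemma~\ref{l:2}\ref{l:2iii} yields
\begin{equation}
\label{e:g}
g\in\Gamma_0(\XS),\qquad\prox_g=\TS,\qquad g^*\infconv\qq=\varphi.
\end{equation}
By Proposition~\ref{p:3}\ref{p:3iv}, the same argument applies to
$\tilde g=\rmi(\LW,\fw^*)_\oo$, whose conjugate is $h$:
\begin{equation}
\label{e:h}
\tilde g\in\Gamma_0(\XS),\qquad\prox_{\tilde g}=\RS,\qquad
h\infconv\qq=\int_\Omega(\fw^{**}\infconv\qq)\circ\LW\dm.
\end{equation}

\ref{t:2i}, \ref{t:2viii}, and \ref{t:2ix}:
These are contained in \eqref{e:g}, as
$\partial g=(\prox_g)^{-1}-\Id$.

\ref{t:2ii}, \ref{t:2vi}, and \ref{t:2x}--\ref{t:2xii}:
These follow from \eqref{e:h} and Lemma~\ref{l:2}\ref{l:2ii}.

\ref{t:2iii}:
Apply Lemma~\ref{l:2}\ref{l:2iv} and
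Proposition~\ref{p:3}\ref{p:3iii} to $g+\qq=(\Phi\circ L)^*$.

\ref{t:2iv}:
By \ref{t:2iii}, $\dom g\subset L^*(D)$. Since
$\dom\fw^{**}\subset\cdom\AW$, Proposition~\ref{p:2}\ref{p:2i} gives
$L^*(D)\subset\cran\TS=\cran\prox_g\subset\cdom g$.

\ref{t:2v} and \ref{t:2vii}:
As $\fw^{***}=\fw^*$, we have $\rmi(\LW,\fw^{**})_\oo=g$ and hence
$\rcm(\LW,\fw^*)_\oo=g^*$. So \ref{t:2vii} is the identity
$g\infconv\qq+g^*\infconv\qq=\qq$. By \eqref{e:g}, it can be written
$\qq-\varphi=(g^*+\qq)^*$, and conjugation completes the proof of
\ref{t:2v}.

\ref{t:2xiii}:
Here \eqref{e:h} gives
$h\infconv\qq+\varphi=\int_\Omega\qq\circ\LW\dm=\qq$. Thus
$(h^*+\qq)^*=\qq-\varphi=(g^*+\qq)^*$, and $h=g$ by biconjugation.
\end{proof}

\end{document}
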